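# A short convergence proof for proportional response in the Fisher market

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Zhang's theorem on the proportional response dynamics. In a Fisher market with CES utility functions of exponents $0<\rho_i\le 1$, the bids converge to a single market equilibrium, provided that every buyer starts with a positive bid on every good she values. The proof compares the trajectory with itself. One inequality shows that no step increases the Kullback-Leibler divergence from any later bid vector, and this forces convergence. We use no convex program for the market, and we assume neither the existence of an equilibrium nor the uniqueness of its prices or utilities. The same calculation recovers both of Zhang's bounds on the rate of convergence, under his assumption on the initial bids.

## 1. Introduction

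Proportional response is a bidding rule for the Fisher market. Each good is shared among the buyers in proportion to their bids. Each buyer then divides her budget in proportion to the utility that the goods have just given her. Zhang [14] proved that, for constant elasticity of substitution (CES) utility functions with exponents $0<\rho_i\le 1$ and for initial bids that are positive on all valued goods, the bids converge to a market equilibrium. The exponents may differ between buyers, and linear buyers are allowed. There may therefore be a continuum of equilibria, and part of the theorem is that the bids settle on one of them. In this paper we give a simpler proof of the full statement.

The proof in [14] rests on three facts about equilibria:

- They exist and have unique prices and utilities (Lemma 1 there).
- They are fixed points of the dynamics (Lemma 2).
- Their allocations are exactly the solutions of an Eisenberg-Gale program [8] (Lemma 5).

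The first and third are quoted without proof. A potential is then used twice, first to show that every limit point is an equilibrium and then to show that there is only one limit point.

We need none of these facts, because we prove convergence before considering equilibria at all. We divide the update rule at time $s$ by the update rule at time $t$ and take logarithms. This gives one inequality between the two times. The case $t=s+1$ says that a weighted sum of the logarithms of the utilities never decreases. Given that, the case $t\le s$ says that the trajectory never moves away from any of its later points, so it converges. Finally, the factor by which a bid is multiplied at each step is the buyer's marginal utility for spending on that good, suitably normalized. Its limit cannot exceed one, and it equals one for bids that remain positive. This is the buyer's optimality condition.

The only tools are $\log z\le z-1$, the Bolzano-Weierstrass theorem, and the tangent inequality for a concave function. The existence of an equilibrium is a by-product.

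**Related work.** The dynamics was first analyzed by Wu and Zhang [13] in a model of bandwidth exchange. The closest work to ours is [14], from which we take the Kullback-Leibler (KL) divergence and the logarithmic form of the update. Our identity (4), with an equilibrium in place of the state at time $s$, is Zhang's recurrence for his potential. Li and Tang [10] follow his plan, including the use of the Eisenberg-Gale program, for linear markets whose sellers own several goods.

A second approach is due to Birnbaum, Devanur and Xiao [2] for linear utilities and to Cheung, Cole and Tao [4] for CES utilities. It has recently been extended to markets with production [11]. One identifies the equilibria with the optima of a Shmyrev-type convex program, identifies the dynamics with mirror descent on that program, and verifies a smoothness condition relative to the KL divergence. General theorems then bound the gap in the objective. Our Lemma 3 is a close relative of the one-step inequality for mirror descent, but it is read directly from the update rule, without these three preparations. Cheung, Cole and Tao [5] treat gross substitutes utilities without a convex program. Their argument starts from a given equilibrium and assumes strict concavity, which excludes linear buyers.

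We also borrow ideas from outside market theory. A trajectory that never moves away from its later points is called *self-contracted*. Daniilidis, Ley and Sabourau [7] introduced this notion for the Euclidean distance and noted that bounded self-contracted curves converge. Böhm and Daniilidis [3] verified it for several optimization algorithms. Proving convergence by showing that the divergence from a limit point decreases is familiar from the analysis of the EM algorithm, and so is reading the optimality conditions from the limits of the update factors [6, 9, 12]. The monotonicity of the sum of logarithms is an inequality of Baum-Eagon type [1]. Our contribution is the observation that, for proportional response, one comparison of two times gives both the monotonicity and the self-contraction, so that no equilibrium theory is required.

## 2. Preliminaries

**Fisher market.** There are $m$ buyers and $n$ divisible goods, with one unit of each good. Buyer $i$ has a budget $B_i>0$ and obtains utility $\sum_j (w_{ij}x_{ij})^{\rho_i}$ from the amounts $x_{i1},\dots,x_{in}$. Here $w_{ij}\ge 0$ and $0<\rho_i\le 1$. She *values* good $j$ if $w_{ij}>0$. As in [14], every buyer values some good and every good is valued by some buyer. Put $\rho_M=\max_i\rho_i$.

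**Market equilibrium.** At positive prices $\mathbf p$, spending $y_j\ge 0$ on each good $j$ gives buyer $i$ the utility
$$U_i(\mathbf y;\mathbf p)=\sum_j (w_{ij}y_j/p_j)^{\rho_i},$$
which is concave in $\mathbf y$. A bid vector $\mathbf b=\{b_{ij}\}$ with rows $\mathbf b_i$ sets the prices $p_j=\sum_i b_{ij}$. It is a *market equilibrium* if these prices are positive and each $\mathbf b_i$ maximizes $U_i(\mathbf y;\mathbf p)$ subject to $\mathbf y\ge 0$ and $\sum_j y_j\le B_i$.

**Approximate market equilibrium.** The following two notions from [14] are needed only for the rates. The bids $\mathbf b$ form a *strong $\varepsilon$-approximate equilibrium* if some equilibrium $\mathbf b^*$ satisfies $|b_{ij}-b^*_{ij}|\le\varepsilon b^*_{ij}$ for all $i,j$. They form an *$\varepsilon$-approximate equilibrium* if

1. $|p_j-p^*_j|\le \varepsilon p^*_j$ for all $j$, where $\mathbf p^*$ is an equilibrium price vector, and
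2. every buyer obtains at least $1-\varepsilon$ times the largest utility she can afford at the prices $\mathbf p$.

**Proportional response dynamics.** The initial bids are nonnegative, respect the budgets, and satisfy $b_{ij}(0)>0$ whenever $w_{ij}>0$. For $t\ge 0$, let
$$p_j(t)=\sum_i b_{ij}(t),\qquad x_{ij}(t)=\frac{b_{ij}(t)}{p_j(t)},\qquad u_i(t)=\sum_j (w_{ij}x_{ij}(t))^{\rho_i},$$
and
$$b_{ij}(t+1)=B_i\,\frac{(w_{ij}x_{ij}(t))^{\rho_i}}{u_i(t)}. \tag{1}$$
By induction, all prices, all utilities and all bids on valued goods stay positive. For $t\ge 1$, each buyer spends exactly $B_i$ and bids only on goods she values.

**KL divergence.** Logarithms are natural. For nonnegative vectors $\mathbf a,\mathbf c$ with $c_k>0$ whenever $a_k>0$, let
$$\mathrm{KL}(\mathbf a\|\mathbf c)=\sum_{k:\,a_k>0}a_k\log(a_k/c_k).$$
If $\sum_k c_k\le\sum_k a_k$, then $\log z\le z-1$ at $z=\sqrt{c_k/a_k}$ gives the standard bound
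$$\mathrm{KL}(\mathbf a\|\mathbf c)\ \ge\ 2\sum_k\big(a_k-\sqrt{a_kc_k}\big)\ \ge\ \sum_k\big(\sqrt{a_k}-\sqrt{c_k}\big)^2\ \ge\ 0. \tag{2}$$

**Main results.** The first statement is the main theorem of [14] (Theorem 3 there).

**Theorem 1.** *In a Fisher market as above, with any exponents $0<\rho_i\le 1$ and any initial bids that respect the budgets and are positive on valued goods, the bids $\mathbf b(t)$ converge to a market equilibrium.*

For the rates, we rescale so that $\sum_iB_i=1$ and $\sum_j w_{ij}=1$ for each $i$. This changes only the units of money and utility. Put
$$W=\frac{n}{\min_i B_i\cdot\min_{w_{ij}>0}w_{ij}},\qquad L=\log W.$$

**Theorem 2.** *In the setting of Theorem 1, so rescaled, let $0<\varepsilon<1$. Let $\kappa\ge 1$ be such that $b_{ij}(0)\ge e^{-\kappa}B_i$ whenever $w_{ij}>0$.*

1. *If $\rho_M<1$, then $\mathbf b(t)$ is a strong $\varepsilon$-approximate equilibrium for every*
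$$t\ \ge\ \frac{L}{(1-\rho_M)^2}+\frac{\log(25\kappa/\varepsilon^2)}{1-\rho_M}.$$
2. *For any $\rho_M\le 1$, $\mathbf b(t)$ is an $\varepsilon$-approximate equilibrium for all but at most $25\kappa W/\varepsilon^2$ values of $t$.*

Theorem 4 of [14] assumes $b_{ij}(0)=\Omega(B_i/n^{O(1)})$. Apart from the trivial case $n=1$, this allows $\kappa=O(\log n)$. Since $n\le W$, its two bounds $O\big((L+\log(1/\varepsilon))/(1-\rho_M)^2\big)$ and $O(W^3/\varepsilon^2)$ follow from Theorem 2.

## 3. The convergence proof

Let
$$E(t)=\sum_i\frac{B_i}{\rho_i}\log u_i(t).$$
This is the Eisenberg-Gale objective at time $t$. For us it is only an abbreviation, and we use nothing about its maximizers.

**Lemma 3.** *For all $s,t\ge 0$,*
$$\mathrm{KL}\big(\mathbf b(s+1)\,\|\,\mathbf b(t+1)\big)\ \le\ \mathrm{KL}\big(\mathbf b(s+1)\,\|\,\mathbf b(t)\big)+E(t)-E(s). \tag{3}$$

**Proof.** Write $\mathbf a=\mathbf b(s+1)$ and $c_{ij}=x_{ij}(s)p_j(t)$. When $w_{ij}>0$, the rule (1) at the times $s$ and $t$ gives
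$$\frac{a_{ij}}{b_{ij}(t+1)}=\left(\frac{x_{ij}(s)}{x_{ij}(t)}\right)^{\rho_i}\frac{u_i(t)}{u_i(s)}=\left(\frac{c_{ij}}{b_{ij}(t)}\right)^{\rho_i}\frac{u_i(t)}{u_i(s)}.$$
Take logarithms, multiply by $a_{ij}/\rho_i$, and sum over these pairs. Since $\sum_j a_{ij}=B_i$,
$$\sum_i\frac1{\rho_i}\mathrm{KL}\big(\mathbf a_i\|\mathbf b_i(t+1)\big)=\mathrm{KL}\big(\mathbf a\|\mathbf b(t)\big)-\mathrm{KL}(\mathbf a\|\mathbf c)+E(t)-E(s). \tag{4}$$
Each divergence on the left is nonnegative by (2), and $\rho_i\le 1$. So the left side is at least $\mathrm{KL}(\mathbf a\|\mathbf b(t+1))$. Also $\sum_{i,j}c_{ij}=\sum_jp_j(t)\le\sum_iB_i=\sum_{i,j}a_{ij}$, so $\mathrm{KL}(\mathbf a\|\mathbf c)\ge0$ by (2). $\square$

**Proof (Theorem 1).**

*1. The bids converge.* For $t=s+1$, the left side of (3) is nonnegative and the divergence on the right is zero. Hence $E$ is nondecreasing, and (3) gives
$$\mathrm{KL}\big(\mathbf b(s+1)\,\|\,\mathbf b(t+1)\big)\le\mathrm{KL}\big(\mathbf b(s+1)\,\|\,\mathbf b(t)\big)\qquad\text{for all } s\ge t. \tag{5}$$
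The bids are bounded, so some subsequence converges to a vector $\mathbf b^*$. In $\mathbf b^*$, each buyer spends exactly $B_i$, all of it on goods she values. Thus $K(t)=\mathrm{KL}(\mathbf b^*\|\mathbf b(t))$ is well defined. Fixing $t$ in (5) and letting $\mathbf b(s+1)$ run through the subsequence, we get $K(t+1)\le K(t)$. Since $K$ tends to $0$ along the subsequence, $K(t)\to0$. By (2), $\mathbf b(t)\to\mathbf b^*$.

*2. The limit is a market equilibrium.* When $w_{ij}>0$, the rule (1) reads
$$\frac{b_{ij}(t+1)}{b_{ij}(t)}=\frac{B_i\,w_{ij}^{\rho_i}}{u_i(t)\,p_j(t)^{\rho_i}\,b_{ij}(t)^{1-\rho_i}}. \tag{6}$$
The bids are positive and bounded, so this ratio cannot tend to a limit in $(1,\infty]$. The denominator is at most $u_i(t)p_j(t)$, and $u_i(t)$ is bounded because all $x_{ik}(t)\le1$. Every good is valued by someone, so every limiting price $p^*_j$ must be positive. Consequently $u_i(t)\to u_i^*=U_i(\mathbf b_i^*;\mathbf p^*)>0$.

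The denominator in (6) therefore converges, and the ratio has a limit $g_{ij}$ in $(0,\infty]$. As just noted, this forces $g_{ij}\le 1$. In particular, $b^*_{ij}>0$ if $w_{ij}>0$ and $\rho_i<1$. Put $g_{ij}=0$ when $w_{ij}=0$. Then for all $i,j$,
$$g_{ij}\le1,\qquad\text{with equality if } b^*_{ij}>0.$$
By (6), the $j$-th partial derivative of $U_i(\cdot\,;\mathbf p^*)$ at $\mathbf b_i^*$ is $\lambda_i g_{ij}$, where $\lambda_i=\rho_iu_i^*/B_i>0$. By concavity, every $\mathbf y\ge0$ satisfies
$$U_i(\mathbf y;\mathbf p^*)-u_i^*\ \le\ \lambda_i\sum_j g_{ij}\,(y_j-b^*_{ij})\ \le\ \lambda_i\Big(\sum_j y_j-B_i\Big). \tag{7}$$
The right side is at most $0$ when $\mathbf y$ respects the budget. So every $\mathbf b^*_i$ is optimal at the prices $\mathbf p^*$, and $\mathbf b^*$ is a market equilibrium. $\square$

## 4. The rate of convergence

The rates come from the terms of (4) that were dropped in Lemma 3. We keep the notation of Section 3 and write $E^*=\lim_t E(t)$.

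**Proof (Theorem 2).** We start with two estimates that serve both parts. When $w_{ij}>0$, the inequalities $g_{ij}\le1$, $u_i^*\le n$ and $w_{ij}^{\rho_i}\ge w_{ij}$ give $(p_j^*)^{\rho_i}(b^*_{ij})^{1-\rho_i}\ge 1/W$, where $0^0=1$. Since $b^*_{ij}\le p_j^*\le1$,
$$p_j^*\ge \frac1W\ \text{ for all } j,\qquad b^*_{ij}\ge W^{-1/(1-\rho_M)}\ \text{ if } w_{ij}>0 \text{ and } \rho_M<1. \tag{8}$$

Next, in (4), bound the left side from below by $\mathrm{KL}(\mathbf a\|\mathbf b(t+1))/\rho_M$, and bound $\mathrm{KL}(\mathbf a\|\mathbf c)$ from below by the sum of squares in (2). Let $s\to\infty$, so that $a_{ij}\to b^*_{ij}$ and $c_{ij}\to b^*_{ij}\,p_j(t)/p^*_j$. This gives
$$\frac{K(t+1)}{\rho_M}+\sum_j p_j^*\Big(\sqrt{p_j(t)/p_j^*}-1\Big)^2+\big(E^*-E(t)\big)\ \le\ K(t). \tag{9}$$
All three terms on the left are nonnegative. Moreover $K(0)\le\kappa$, because $b^*_{ij}\le B_i$ and $\sum_{i,j}b^*_{ij}=1$. We shall also use that $(\sqrt z-1)^2\le\varepsilon^2/25$ implies $|z-1|\le\varepsilon/2$.

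*1. The case $\rho_M<1$.* By (9), $K(t)\le\kappa\rho_M^t\le\kappa e^{-(1-\rho_M)t}$. When $w_{ij}>0$, (2) and (8) then give
$$\Big(\sqrt{b_{ij}(t)/b^*_{ij}}-1\Big)^2\le\frac{K(t)}{b^*_{ij}}\le\kappa\exp\Big(\frac{L}{1-\rho_M}-(1-\rho_M)t\Big).$$
For $t$ in the stated range, this is at most $\varepsilon^2/25$, so $|b_{ij}(t)-b^*_{ij}|\le\varepsilon b^*_{ij}$. When $w_{ij}=0$, both bids are zero because $t\ge1$.

*2. Arbitrary exponents.* Put $\alpha_i=B_i/\rho_i$ and $r_i=u_i(t)/u_i^*$. Apply (7) to $y_j=p_j^*x_{ij}(t)$, for which $U_i(\mathbf y;\mathbf p^*)=u_i(t)$. Dividing by $\lambda_i$ and summing over $i$ gives
$$\sum_i\alpha_i(r_i-1)\le\sum_jp_j^*-\sum_iB_i=0.$$
So (2) applies to the vectors $(\alpha_i)$ and $(\alpha_ir_i)$, and
$$E^*-E(t)=\sum_i\alpha_i\log\frac1{r_i}\ \ge\ \sum_i\alpha_i\big(\sqrt{r_i}-1\big)^2.$$
Substitute this in (9). Since $\alpha_i\ge 1/W$, $p_j^*\ge1/W$ and $\rho_M\le 1$,
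$$\sum_j\Big(\sqrt{p_j(t)/p_j^*}-1\Big)^2+\sum_i\Big(\sqrt{u_i(t)/u_i^*}-1\Big)^2\ \le\ W\big(K(t)-K(t+1)\big).$$
Summed over all $t$, the right sides total at most $\kappa W$. Hence the left side exceeds $\varepsilon^2/25$ for at most $25\kappa W/\varepsilon^2$ values of $t$.

At every other time, each price and each utility differs from its limit by a relative error of at most $\varepsilon/2$. Any $\mathbf y$ within the budget of buyer $i$ then satisfies
$$U_i(\mathbf y;\mathbf p(t))\le\frac{U_i(\mathbf y;\mathbf p^*)}{(1-\varepsilon/2)^{\rho_i}}\le\frac{u_i^*}{1-\varepsilon/2}\le\frac{u_i(t)}{(1-\varepsilon/2)^2}\le\frac{u_i(t)}{1-\varepsilon}.$$
Thus $\mathbf b(t)$ is an $\varepsilon$-approximate equilibrium. $\square$

## 5. Conclusion

For CES exponents in $(0,1]$, the convergence of proportional response follows from (5), a property of the trajectory that makes no reference to an equilibrium. The proof of Lemma 3 uses that all buyers update at both of the times being compared. We do not know whether a version of (5) holds when the buyers update asynchronously, or for the more general gross substitutes dynamics of [5].
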